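# CHEAP WINNERS ARE HARD TO FIND: THE COMPETITIVE RATIO OF JOINT SELECTION AND REPORTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A joint selection-and-reporting procedure returns an $\varepsilon$-optimal candidate among $M$ and estimates its mean within $\eta$, with error probability at most $\delta$. The PAIRS paper shows that extra comparisons can pay for themselves by revealing an acceptable candidate that is cheaper to report. We determine how much of this saving a single procedure can guarantee.

Let scores lie in $[0,1]$, with $\varepsilon,\eta\le1/16$ and $\delta\le0.1$, and put $L=\log(1/\delta)$ and $x=\varepsilon/\eta$. For independent candidates with means in $[1/4,3/4]$, we characterize the least expected cost on each instance up to absolute constants. When $M\le1/\eta$, the best competitive ratio against this cost has order

$$1+\left(\frac{\min\{M,x\}}{L}\right)^{2/3}+\left(\frac{\min\{M,x^2\}}{L}\right)^{1/2},$$

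up to an additive logarithmic term. For $e^{-M}\le\eta\le\varepsilon/M$, it is $\Theta(1+(M/L)^{2/3})$ with no logarithmic gap. The attaining procedure has conditionally unbiased reports, remains valid under arbitrary dependence, and adapts to unknown shared noise.

## 1 Motivation: A Cheap Winner Can Be Expensive to Find

Suppose $\varepsilon=10^{-2}$ and $\eta=10^{-5}$, and ignore constants and confidence factors. The best configuration has variance $10^{-3}$, so reporting it takes $10^7$ evaluations. A thousand other configurations almost always return the same score, which lies $10^{-4}$ above the acceptance boundary. One of them always does. The others return zero just often enough to be unacceptable.

A procedure that is told which configuration to try can certify and report it with $10^5$ evaluations, without trusting the advice. A procedure that is not told must either report the leader or wait for the rare zeros. Both options cost $10^7$. The loss is $100=1000^{2/3}$.

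*Winners Need Witnesses* (Anonymous, 2027), called PAIRS below, makes the cost of reporting part of the choice of winner. It gives an answer-aware information lower bound (Proposition 25), a completion budget for a report-aware controller (Theorem 21), and a guard on continuation cost (Proposition 24). These results leave open whether any controller can track the cheapest acceptable answer.

We show that none can, and that for independent bounded scores with interior means the exponent in the example is the worst possible. We identify the cost of the cheapest answer, prove a lower bound on finding it, and give a matching procedure.

## 2 The Joint Task and Its Instance Benchmark

We use the finite-pool model of PAIRS (its Appendix X). Worlds $Y=(Y_1,\dots,Y_M)$ are iid from a law $P$ on $[0,1]^M$. An action reveals a chosen subset of coordinates of a fresh world and costs the size of that subset. Write $\mu_k$ and $v_k$ for the mean and variance of $Y_k$, and put $\mu_*=\max_k\mu_k$ and $\Delta_k=\mu_*-\mu_k$. Throughout,

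$$M\ge2,\qquad 0<\varepsilon,\eta\le1/16,\qquad 0<\delta\le0.1,\qquad L=\log(1/\delta),\qquad x=\varepsilon/\eta .$$

All constants hidden in $O,\Omega,\Theta$ are absolute.

Candidate $k$ is *acceptable* if $\Delta_k\le\varepsilon$. An output $(\hat\imath,\hat\mu)$ is *correct* if $\hat\imath$ is acceptable and $|\hat\mu-\mu_{\hat\imath}|\le\eta$. A procedure is *valid* if, under every law on $[0,1]^M$, it completes with probability at least $0.95$ and completes incorrectly with probability at most $\delta$.

Let $C_{\mathsf A}(P)$ be the expected cost of procedure $\mathsf A$. Let $\mathcal I$ be the class of product laws with all means in $[1/4,3/4]$. Define

$$\mathrm{OPT}(P)=\inf_{\mathsf A\text{ valid}}C_{\mathsf A}(P),\qquad \rho=\inf_{\mathsf A\text{ valid}}\ \sup_{P\in\mathcal I}\frac{C_{\mathsf A}(P)}{\mathrm{OPT}(P)}. \tag{1}$$

A competitor in $\mathrm{OPT}(P)$ may be designed for $P$, but it must remain valid under every other law.

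## 3 Information for Certifying a Known Winner

Put

$$H(v,r)=\frac{v}{r^2}+\frac1r,\qquad g_{jk}=\varepsilon+\mu_j-\mu_k,\qquad g_j=\min_{k\ne j}g_{jk},$$

$$V(P)=\min_{j:\,g_j>0}\Big\{\sum_{k\ne j}H(v_k,g_{jk})+H(v_j,g_j)+H(v_j,\eta)\Big\}. \tag{2}$$

The three terms pay for bounding the challengers from above, bounding the winner from below, and reporting.

**Theorem 1 (Cost of the cheapest answer).** *For every $P\in\mathcal I$, $\mathrm{OPT}(P)=\Theta(L\,V(P))$.*

The constants do not depend on the number of acceptable candidates. Appendix A covers all correct outputs with at most five alternative laws, so it never divides probability among individual answers.

Shared noise can reduce the first two terms. For a square-integrable variable $Z$ defined jointly with one world, and possibly unobserved, put $w_k=\mathrm{Var}(Y_k-Z)$. Define

$$V_{\rm sh}(P)=\inf_Z\ \min_{j:\,g_j>0}\Big\{\sum_{k\ne j}H(w_k,g_{jk})+H(w_j,g_j)+H(v_j,\eta)\Big\}. \tag{3}$$

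Taking $Z=0$ shows $V_{\rm sh}\le V$. Taking $Z=Y_j$ gives the paired variances against the winner. The reporting term keeps the marginal variance.

## 4 Fundamental Limits of Report-Aware Selection

Let

$$R=1+\left(\frac{\min\{M,x\}}{L}\right)^{2/3}+\left(\frac{\min\{M,x^2\}}{L}\right)^{1/2}. \tag{4}$$

**Theorem 2 (Necessary cost of search).** *Suppose $M\le1/\eta$. For every valid $\mathsf A$ there is $P\in\mathcal I$ with*

$$C_{\mathsf A}(P)=\Omega(R)\cdot\mathrm{OPT}(P).$$

*The same holds if each competitor in $\mathrm{OPT}(P)$ is charged its largest expected cost over all relabelings of $P$.*

Appendix B hides a cheap candidate at margin $K\eta$ among $m$ unacceptable decoys. Reporting the leader costs order $K^2LV$. The cost of searching depends on how the decoys differ from the cheap candidate.

- If they differ through rare zeros, search costs order $mV/K$. Up to order $x$ such decoys fit within the benchmark cost.
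- If they differ through a small shift under noise, search costs order $mV/K^2$. Up to order $x^2$ such decoys fit.

Balancing search against reporting gives the two powers in Eq. (4).

## 5 SCOUT: Race the Leader and Search for a Cheaper Report

### 5.1 Paid Pilots

Fix $\ell\ge1$ and $0<r\le1$. Let $X\in[-1,1]$ be a score or a paired difference, with variance $v$.

- $\mathrm{Pilot}(X,r)$ averages $(X-X')^2/2$ over $\lceil8\ell/r\rceil$ independent pairs to obtain $\hat v$. It returns $\bar v=2\hat v+r$.
- $\mathrm{Est}(X,r)$ runs this pilot and returns the mean of $\lceil2\ell H(\bar v,r)\rceil$ fresh draws.

A call is *accurate* if $v\le\bar v\le3v+2r$ and, for Est, the returned mean is within $r$ of $\mathbb EX$.

### 5.2 Two Routes to an Affordable Report

Put $K=\sqrt R$ and $\zeta=K\eta$. Since $R\le2+2x$, we have $\zeta<1$.

If the cheapest answer has margin $O(\zeta)$, its certificate already requires precise comparison with the leader. This bounds the leader's variance and makes its report affordable. If the margin is larger, a search at resolution $\zeta$ finds a suitable candidate. Algorithm 1 tries both routes.

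**Algorithm 1: SCOUT**

Let $b$ be a sufficiently large absolute constant. Run independent phases for $T=1/\eta,\,2/\eta,\,4/\eta,\dots$, with $\ell=b(L+\log M+\log\log T)$. Cut off each of Steps 1–3 before its cost exceeds

$$B_T=b(K^2L+\ell)T.$$

1. **Race.** Start with $S_0=\{1,\dots,M\}$, and put $r_s=2^{-s}$.
   - While $|S_s|>1$, draw a uniform pivot $p\in S_s$ and run $\mathrm{Est}(Y_k-Y_p,r_s/16)$ for each $k\in S_s\setminus\{p\}$. Give the pivot estimate zero. Let $S_{s+1}$ contain the candidates within $3r_s/8$ of the largest estimate.
   - Choose any $h$ in the last set $S_s$ formed. Put $d=0$ if that set is a singleton, and $d=r_s$ otherwise. Certify $h$ if $d\le\varepsilon$.
   - Let $A$ be the last set formed whose index satisfies $r_s\ge2\varepsilon$.
2. **Bound the best mean.** Run $\mathrm{Est}(Y_h,r)$ for $r=1,1/2,\dots$. From the last completed call, put $U=\hat\mu_h+r+d$.
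3. **Search.** Run Algorithm 2 (Appendix C) on $A$ with threshold $\tau=U-\varepsilon+10\zeta$, obtaining a candidate $i$. Certify $i$ if $\mathrm{Est}(Y_i,\zeta)\ge U-\varepsilon+\zeta$.
4. **Report.** Run $\mathrm{Pilot}(Y_k,\eta)$ for each certified $k$. If some pilot gives $\bar v\le b\zeta^2T$, freeze that candidate, report the mean of $\lceil2H(\bar v,\eta)\log(4/\delta)\rceil$ fresh scores, and stop.

Write $\Lambda=\log M+\log\log(1/(\varepsilon\eta))$.

**Theorem 3 (Achievable cost with a protected report).** *Under every law $P$ on $[0,1]^M$, SCOUT completes almost surely and has joint error at most $\delta$. Its report is unbiased conditional on the entire pre-report transcript, and*

$$C_{\rm SCOUT}(P)=O\big((RL+\Lambda)\,V_{\rm sh}(P)\big). \tag{5}$$

Appendix C gives the proof. The procedure is not given any mean, variance, or shared component.

## 6 Consequences: Pool Size, Precision, and Confidence

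**Corollary 4 (Competitive ratio).** *If $M\le1/\eta$, then $\rho=\Omega(R)$ and $\rho=O(R+\Lambda/L)$. If $e^{-M}\le\eta\le\varepsilon/M$, then*

$$\rho=\Theta\big(1+(M/L)^{2/3}\big).$$

*Proof.* The first claim combines Theorems 1–3 with $V_{\rm sh}\le V$. In the second case, $M\le x\le1/\eta$, so $R=\Theta(1+(M/L)^{2/3})$. Also $\Lambda=O(\log M)$, and $\log M=\log(M/L)+\log L=O(RL)$. □

In this second regime, a bounded ratio requires $\delta$ to be exponentially small in $M$. For fixed $\delta$ and $x\ge1$, Eq. (4) has four regimes.

| Pool size | Order of $R$ | Hard decoys |
|---|---|---|
| $M\le x$ | $M^{2/3}$ | Rare zeros |
| $x\le M\le x^{4/3}$ | $x^{2/3}$ | Rare zeros |
| $x^{4/3}\le M\le x^2$ | $M^{1/2}$ | Noisy shifts |
| $x^2\le M$ | $x$ | Noisy shifts |

When $\eta\ge\varepsilon$, we have $R\le3$. The polynomial loss therefore arises only when reporting is more precise than selection.

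These results show how far both instance bounds in PAIRS can be improved.

- **The information bound.** Its Proposition 25 has value zero once $(0.95-\delta)/\delta$ candidates are acceptable, because every answer probability can then be at most $\delta$. Theorem 1 is tight throughout $\mathcal I$.
- **The completion budget.** Its Theorem 21 includes a reserve of order $L/\eta^2$ on every instance. The expected cost in Eq. (5) scales with the cheapest answer. By Theorem 2, the factor $R$ cannot be reduced by more than a constant when $M\le1/\eta$.

We do not claim that the additive term $\Lambda$ is optimal, or that $V_{\rm sh}$ characterizes $\mathrm{OPT}$ under dependence.

## 7 Related Work

Exact best-arm identification and single-mean estimation each admit procedures that adapt to unknown variances with at most logarithmic loss (Lu et al., 2021; Dagum et al., 2000). Lu et al. are the closest technical precedent. The scale $H$, pilot-based estimation, and grouping by variance before median elimination appear in their work. Median elimination is due to Even-Dar et al. (2006). Our search applies it to a loss combining mean shortfall and variance. Paired elimination with unknown covariance is studied by Saad et al. (2023). Pilot-assisted fresh reporting follows PAIRS, and the verification tests in Appendix A are standard betting tests (Waudby-Smith & Ramdas, 2024).

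For parametric problems with several correct answers, the cheapest answer determines the cost as $\delta\to0$ (Degenne & Koolen, 2019). Poiani et al. (2026) extend this to infinite answer sets, including combinations of identification and estimation. Corollary 4 quantifies the loss at finite confidence in the bounded joint task.

Search costs at moderate confidence are known for other identification tasks (Katz-Samuels & Jamieson, 2020; Al Marjani et al., 2022; Li & Cheung, 2026), and hiding one good candidate among decoys is a standard device. Here a procedure can always abandon the search and report the leader. The link between the leader's variance and the hidden candidate's margin produces the exponents $2/3$ and $1/2$.

## 8 Conclusion

On $\mathcal I$, the cheapest acceptable answer has an explicit cost. For $M\le1/\eta$, a procedure that must find this answer loses a worst-case factor of order $R$, and SCOUT attains that factor up to an additive logarithmic term.

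## A Proof of the Instance Characterization

The function $H$ decreases in $r$ and satisfies

$$H(v,2r)\le H(v,r)/2,\qquad H(v,r)\le a^2H(v,ar)\quad(a\ge1). \tag{A.1}$$

We use two standard inequalities. The first is Bernstein's inequality. For $n$ iid variables of variance $v$ in an interval of length at most two,

$$\Pr(|\bar X-\mathbb EX|>r)\le2\exp\{-nr^2/(2v+4r/3)\}. \tag{A.2}$$

The second is change of measure. Let $P,Q$ be product laws, and let a stopped procedure buy $n_k<\infty$ observations of candidate $k$ in expectation under $P$. For every transcript event $E$, the chain rule and data processing give (see Kaufmann et al., 2016)

$$\sum_kn_k\,\mathrm{KL}(P_k\|Q_k)\ge\mathrm{kl}(P(E),Q(E)). \tag{A.3}$$

Here kl is binary relative entropy. If $P(E)\ge0.17$ and $Q(E)\le\delta\le0.1$, the right side is at least $\mathrm{kl}(0.17,\delta)=\Omega(L)$.

**Lemma 5 (Moving one mean).** *Let $\nu$ on $[0,1]$ have mean $\mu$ and variance $v$. For $\mu'\in[1/16,15/16]$ with $r=|\mu'-\mu|>0$, some $\nu'$ on $[0,1]$ has mean $\mu'$ and $\mathrm{KL}(\nu\|\nu')\le48/H(v,r)$.*

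*Proof.* By reflection, assume $\mu'>\mu$. If $r\le v/2$, use the density $1+r(y-\mu)/v$ with respect to $\nu$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the divergence is at most $r^2/v\le1.5/H(v,r)$.

Otherwise, mix $\nu$ with an atom at one of weight $r/(1-\mu)$. The divergence is at most $\log\{1+r/(1-\mu')\}\le16r$, and $H(v,r)\le3/r$. □

### A.1 Lower bound

Consider a valid procedure with $N=\sum_kn_k<\infty$ under $P\in\mathcal I$. Put $H(v,0)=\infty$. For each acceptable $j$, one of the three terms in Eq. (2) is at least $V/3$. Assign $j$ to the first class below that applies. All mean changes use Lemma 5, and $\xi>0$ is sufficiently small.

**Class 1: $H(v_j,\eta)\ge V/3$.** Raise all means in this class by $3\eta$. Every output that was correct with a winner in the class becomes incorrect. By Eq. (A.1), each changed coordinate has divergence $O(1/V)$.

**Class 2: $H(v_j,g_j)\ge V/3$.** Fix a maximizer $i_*$. In one alternative, lower every class member $j\ne i_*$ by $g_j+\xi$. All of them become unacceptable relative to $i_*$. If $i_*$ belongs to the class, use a second alternative that lowers only its mean, by $g_{i_*}+\xi$. Again each changed coordinate has divergence $O(1/V)$.

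**Class 3: $\sum_{k\ne j}H(v_k,g_{jk})\ge V/3$.** Let $j$ have the largest mean in this class. Some $k\ne j$ satisfies $n_k/H(v_k,g_{jk})\le3N/V$. Raise its mean to $\mu_j+\varepsilon+\xi$. Every class member other than $k$ becomes unacceptable. If $k$ belongs to the class, repeat the construction once with $k$ in place of $j$.

All new means lie in $[1/16,15/16]$. We have at most five alternatives, and each makes the left side of Eq. (A.3) $O(N/V)$.

Every output correct under $P$ is incorrect under at least one alternative. Correct outputs have probability at least $0.85$. Hence some event has $P$-probability at least $0.17$ and probability at most $\delta$ under one alternative. Equation (A.3) gives $N=\Omega(LV)$.

### A.2 Upper bound

Let $X\in[0,1]$ and $a\in[0,1]$. Suppose that under $P$ the variance of $X$ is $v$ and $r=a-\mathbb E_PX>0$. To verify the claim $\mathbb EX<a$, put $\lambda=r/(2(v+r))$ and sample until

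$$\prod_t\{1+\lambda(a-X_t)\}\ge3/\delta .$$

If the claim is false, the product is a nonnegative supermartingale. By Ville's inequality, the test then passes with probability at most $\delta/3$.

Under $P$, the log increments have absolute value at most one and mean at least

$$\lambda r-\lambda^2(v+r^2)\ge\frac1{4H(v,r)}.$$

Wald's identity bounds the expected number of draws by $O(LH(v,r))$.

Let $j$ attain Eq. (2). Verify the following claims in turn, with their right sides computed from $P$:

$$\mathbb EY_k<\mu_k+\frac{g_{jk}}2\ \ (k\ne j),\qquad \mathbb E(1-Y_j)<1-\mu_j+\frac{g_j}2,\qquad \mathbb E\frac{(Y_j-Y_j')^2}{2}<2v_j+\eta .$$

All thresholds lie in $[0,1]$. The last variable has variance at most $v_j/2$ and margin $v_j+\eta$, so its test costs $O(L/\eta)$.

If all tests pass, report $j$ using $\lceil2H(2v_j+\eta,\eta)\log(6/\delta)\rceil$ fresh scores. If all claims are true, $j$ is acceptable and Eq. (A.2) bounds the report error by $\delta/3$. If any claim is false, all tests pass with probability at most $\delta/3$.

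Finally, uniform sampling with Hoeffding's inequality solves the joint task with error $\delta/3$ at some deterministic cost $B_0$. If the tests would exceed cost $B_0$, abandon them and run that procedure on fresh data. This at most doubles the testing cost. The combined procedure is valid and costs $O(LV)$ under $P$. □

## B Proof of the Search Lower Bound

### B.1 Searching or reporting the leader

Let $1\le m<M$, $0<g\le\varepsilon/2$, and $0<\sigma\le1/4$. Take laws $\nu_\pm$ with means $1/2-\varepsilon\pm g$. Define a product law $P^0$ as follows.

- Candidate 1 equals $1/2\pm\sigma$ with equal probabilities.
- Candidates $2,\dots,m+1$, the decoys, have law $\nu_-$.
- All remaining candidates equal $1/4$.

For a decoy $k$, let $P^k$ replace its law by $\nu_+$. All these laws belong to $\mathcal I$.

Call $n_0$ a *masking count* if every bounded-cost experiment that buys at most $n_0$ observations of $k$ in expectation under $P^0$ has transcript laws within total variation $0.1$ under $P^0$ and $P^k$.

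**Lemma 6 (Two expensive options).** *If $n_0$ is a masking count, every valid procedure has expected cost $\Omega(\min\{mn_0,\,L\sigma^2/\eta^2\})$ under $P^k$ for some decoy $k$.*

*Proof.* Put $B=\min\{mn_0,\kappa L\sigma^2/\eta^2\}$, where $\kappa$ is a small absolute constant. Stop the procedure before its cost exceeds $B$. Let $E$ be the event that it has completed by then, and let $E'\subseteq E$ be the event that its output is correct for $P^0$.

Only candidate 1 is acceptable under $P^0$. Lemma 5 raises its mean by $3\eta$ at divergence at most $432\eta^2/\sigma^2$. Under this alternative, $E'$ has probability at most $\delta$. The left side of Eq. (A.3) is at most $432\kappa L$, so small $\kappa$ forces $P^0(E')<0.17$. Thus $P^0(E)\le0.27$.

Some decoy $k$ receives at most $B/m\le n_0$ observations in expectation, so $P^k(E)\le0.37$. Completion has probability at least $0.95$. The cost therefore exceeds $B$ with $P^k$-probability at least $1/2$. □

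### B.2 Rare zeros

Put $m=\lfloor\min\{M,x\}/2\rfloor$ and $K=(m/L)^{1/3}$, and suppose $K\ge2$. Set $g=K\eta$ and $\sigma^2=K^2\eta$. Since $K^2\le x$, we have $g\le\varepsilon/2$ and $\sigma^2\le\varepsilon\le1/16$.

Let $\nu_+$ be the constant $a=1/2-\varepsilon+g$. Let $\nu_-$ equal zero with probability $2g/a\le5g$ and equal $a$ otherwise. Its variance is at most $2ga\le g$.

Couple $P^0$ and $P^k$ by replacing the zeros of candidate $k$ with $a$. The transcripts agree unless such a zero is drawn. The expected number of these zeros is at most $5g$ times the expected number of draws, so $n_0=1/(50g)$ is a masking count. Both terms in Lemma 6 are then $\Theta(K^2L/\eta)$.

Evaluate Eq. (2) under $P^k$ at $j=k$. The leader, other decoys, constant candidates, and winner contribute, in that order,

$$V(P^k)\le H(\sigma^2,g)+mH(g,\varepsilon)+4M+\Big(\frac1g+\frac1\eta\Big)\le\frac{10}\eta .$$

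Here we used $m\le x$ and $M\le1/\eta$. By Theorem 1, the ratio is $\Omega(K^2)$.

### B.3 Noisy shifts

Put $m=\lfloor\min\{M,x^2\}/2\rfloor$ and $K=(m/L)^{1/4}$, and suppose $K\ge2$. Again $K^2\le x$. Set

$$g=K\eta,\qquad\sigma=\frac14,\qquad s=\frac1{4K},\qquad W=\frac{s^2}{\eta^2},\qquad y=\frac gs=4K^2\eta\le\frac14.$$

Let $\nu_\pm$ be supported on $\{1/2-\varepsilon-s,\ 1/2-\varepsilon+s\}$, with probability $(1\pm y)/2$ at the upper point. Then

$$\mathrm{KL}(\nu_-\|\nu_+)=y\log\frac{1+y}{1-y}\le3y^2 .$$

By the chain rule and Pinsker's inequality, $n_0=1/(150y^2)=W/(150K^2)$ is a masking count. Both terms in Lemma 6 are $\Theta(K^2LW)$.

The parameters satisfy

$$\frac{\sigma^2}{g^2}=W,\qquad \frac{ms^2}{\varepsilon^2}\le W,\qquad M\le\frac1\eta\le W,\qquad \frac m\varepsilon\le\frac1{x\eta^2}\le16W .$$

Therefore

$$V(P^k)\le H(\sigma^2,g)+mH(s^2,\varepsilon)+4M+2H(s^2,\eta)=O(W),$$

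and the ratio is again $\Omega(K^2)$.

The two values of $K^2$ give the two nonconstant terms of $R$. If $K<2$ in either construction, the corresponding term is bounded by an absolute constant and is covered by the trivial ratio one. This proves the first statement of Theorem 2.

### B.4 Removing the labels

In either construction, add $i\xi$ to every score of candidate $i$. Choose $\xi>0$ so small that $M\xi\le g/2$ and different candidates have disjoint supports.

Only candidate 1 is acceptable under $P^0$, and the masking counts are unchanged, so Lemma 6 still applies. The margins of $k$ under $P^k$ change by at most a factor of two. Thus the bounds on $V(P^k)$ hold up to constants.

A competitor designed for $P^k$ can now recover any relabeling from one observation per candidate, at cost $M\le V(P^k)$. It then runs the procedure of Appendix A.2 on fresh data, using an arbitrary labeling if none matches. This competitor is valid and costs $O(LV(P^k))$ on every relabeling. When $R$ is bounded, it suffices to take the relabeling of any instance on which $\mathsf A$ is most expensive. □

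## C Proof of the Achievable Bound

### C.1 Accuracy and validity

The pilot variable $(X-X')^2/2$ lies in $[0,2]$, with mean $v$ and variance at most $2v$. Equation (A.2) gives $|\hat v-v|\le(v+r)/2$ except with probability $2e^{-\ell}$. A second application shows that each call is inaccurate with conditional probability at most $4e^{-\ell}$. An accurate Est call costs $O(\ell H(v,r))$. For the analysis, extend any interrupted call with unused draws.

A call at resolution $r$ costs at least $\ell/r$, and $K^2\le3M$. Steps 1 and 2 therefore each start $O(\log(bMT))$ levels. Including the at most $M$ pilots in Algorithm 2, a phase starts $O(M\log(bMT))$ calls. Since

$$e^{-\ell}=\left(\frac{\delta}{M\log T}\right)^b,$$

all calls in all phases are accurate with probability at least $1-\delta/2$ for large $b$.

With accurate calls, induction gives

$$\{k:\Delta_k\le r_s/2\}\subseteq S_s\subseteq\{k:\Delta_k\le r_s\}. \tag{C.1}$$

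Indeed, estimated gaps have error at most $r_s/8$. The threshold $3r_s/8$ keeps every gap at most $r_s/4$ and removes every gap above $r_s/2$.

Thus $\Delta_h\le d$ and $U\ge\mu_*$, so every certified candidate is acceptable. Given an accurate final pilot, Eq. (A.2) bounds the report error by $\delta/2$. The winner and count are fixed before the report is drawn, which gives conditional unbiasedness.

### C.2 Searching by mean and variance together

**Lemma 7 (Median elimination with relative error).** *Suppose $m$ items have losses $F_k\ge1$. For each $\theta\in(0,1]$, suppose a fresh estimate with $\mathbb E(\hat F_k-F_k)^2\le\theta F_k^2$ costs $O(\omega/\theta)$. Then cost $O(m\omega)$ suffices to find an item with loss at most $2\min_kF_k$, with probability at least $0.99$.*

*Proof.* In round $t=0,1,\dots$, put $\alpha_t=0.9^t/40$, $\beta_t=0.9^t/3000$, and $\theta_t=\alpha_t^2\beta_t$. Estimate every survivor and keep the half with the smallest estimates, rounding up. Stop when one remains.

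By Chebyshev's inequality, each relative error exceeds $\alpha_t$ with probability at most $\beta_t$. By Markov's inequality, except with probability $3\beta_t$, the best survivor and more than half of all survivors have relative error at most $\alpha_t$. In that case either the best survivor is kept, or one of these well-estimated items is kept ahead of it. The minimum loss grows by at most $(1+\alpha_t)/(1-\alpha_t)$.

The product of these factors is below two, and $\sum_t3\beta_t=0.01$. The total cost is $O(m\omega\sum_t(2\cdot0.9^3)^{-t})=O(m\omega)$. □

**Algorithm 2: Search on $A$ with threshold $\tau$**

Put $u=\eta^2T+\zeta$. Initially set $X_k=Y_k$ and $a_k=u$ for each $k\in A$.

1. If $M>x^2$, draw a uniform pivot $p\in A$. Let $\hat\mu_p$ average $\lceil100(1+7x)^2T/K^2\rceil$ draws of $Y_p$. For each $k\in A$, run $\mathrm{Pilot}(Y_k-Y_p,\varepsilon)$. If it returns $\bar v<u$, reset $X_k=Y_k-Y_p+\hat\mu_p$ and $a_k=\bar v$.
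2. Treating these choices as fixed, define
$$F_k=1+\frac{(\tau-\mathbb EX_k)_+}{\zeta}+\frac{v_k}{u},\qquad \omega_k=H(a_k,\zeta),\qquad\bar\omega=H(u,\zeta).$$
3. Round each $\omega_k$ up to the grid $\{2^{-q}\bar\omega:0\le q\le\lceil\log_2M\rceil\}$. Apply Lemma 7 within each group of equal rounded weight. Apply it once more to the group winners, with weight $\bar\omega$, and return the result.

To estimate $F_k$ at weight $\omega\ge\omega_k$, take $n=\lceil2\omega/\theta\rceil$. Substitute the averages of $n$ draws of $X_k$ and of $n$ draws of $(Y_k-Y_k')^2/2$.

If the pilots are accurate, both choices of $X_k$ satisfy $\mathrm{Var}(X_k)\le a_kF_k$. The positive part is 1-Lipschitz and $u\ge\zeta$, so

$$\mathbb E(\hat F_k-F_k)^2\le\frac2n\Big(\frac{a_kF_k}{\zeta^2}+\frac{v_k}{u^2}\Big)\le\frac{2\omega_kF_k}{n}\le\theta F_k^2 .$$

Thus Lemma 7 applies. Since $\bar\omega=T/K^2+2/\zeta\le3T$, the eliminations cost

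$$O\Big(\sum_{k\in A}\omega_k+T\log M\Big). \tag{C.2}$$

### C.3 A sufficiently large phase succeeds

Choose $Z$ and $j$ whose value in Eq. (3) is at most $2V_{\rm sh}$, and write $g=g_j$. Fix a phase with $T\ge2V_{\rm sh}$. Then

$$\sum_{k\ne j}H(w_k,g_{jk})+H(w_j,g)+H(v_j,\eta)\le T. \tag{C.3}$$

We show that this phase reports with probability at least $0.9$. Its calls are all accurate except with probability $0.05$, and the deterministic conclusions below assume accuracy. Constants in this subsection do not depend on $b$.

**The race reaches $d\le g/8$.** Consider a level with $r_s>g/8$ whose preceding calls were accurate. Since $\mathrm{Var}(Y_k-Y_p)\le2w_k+2w_p$, averaging over the pivot gives

$$\mathbb E_p\sum_{k\in S_s}H(\mathrm{Var}(Y_k-Y_p),r_s)\le4\sum_{k\in S_s}H(w_k,r_s).$$

By Eq. (C.1), a survivor $k\ne j$ satisfies $g_{jk}\le g+\Delta_k\le9r_s$. Summing the geometric series for each candidate with Eqs. (A.1) and (C.3), the total over these levels has expectation $O(T)$.

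By Markov's inequality, this total is $O(T)$ except with probability $0.01$. Accurate calls at these levels then cost $O(\ell T)\le B_T$. Hence $d\le g/8$.

**The leader's variance is controlled.** If $h\ne j$, then $g_{jh}\le g+d\le2g$. Write $Y_h=Y_j-(Y_j-Z)+(Y_h-Z)$. Equation (C.3) gives

$$\sqrt{v_h}\le\sqrt{v_j}+\sqrt{w_j}+\sqrt{w_h}\le(\eta+3g)\sqrt T. \tag{C.4}$$

If $h=j$, the stronger bound $v_h\le\eta^2T$ holds. Also $\eta\le\zeta^2T$. For large $b$, Step 4 therefore accepts any certified candidate whose variance is $O(\zeta^2T)$.

**Case 1: $g>2\varepsilon$.** Every other candidate is below $j$ by at least $g-\varepsilon>g/2$. The race ends with the singleton $\{j\}$. This candidate is certified and has variance at most $\eta^2T$, so the phase reports.

**Case 2: $g\le2\varepsilon$ and $g\le44\zeta$.** Now $d\le\varepsilon/4$, so $h$ is certified. Equation (C.4) gives $v_h=O(\zeta^2T)$, and the phase reports.

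**Case 3: $44\zeta<g\le2\varepsilon$.** We show that Step 3 finishes and certifies a candidate of variance $O(\zeta^2T)$.

*The threshold lies below $\mu_j$.* We have $v_h\le16g^2T$ and $1/g\le T$, so $H(v_h,g/32)=O(T)$. Step 2 reaches a resolution at most $g/16$, which gives $U\le\mu_*+g/4$.

If $j$ is not a maximizer, then $\mu_j=\mu_*-\varepsilon+g$. If it is a maximizer, then $\mu_j\ge\mu_*-\varepsilon+g/2$ because $g\le2\varepsilon$. In either case,

$$\mu_j\ge U-\varepsilon+g/4\ge\tau+\zeta. \tag{C.5}$$

*The search is affordable.* The set $A$ is either a singleton or has level $r_s<4\varepsilon$. By Eq. (C.1), it contains $j$ and all its members have gaps below $4\varepsilon$. Their margins in Eq. (C.3) are at most $5\varepsilon$. Hence

$$|A|\le5\varepsilon T,\qquad\sum_{k\in A}w_k\le25\varepsilon^2T .$$

Together with $T\ge1/\eta$, this gives $|A|/\zeta\le5T\min\{M,x\}/K$.

If $M\le x^2$, then $\sum_{k\in A}\omega_k\le MT/K^2+2|A|/\zeta$.

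If $M>x^2$, the triangle inequality used in Eq. (C.4) gives $v_p\le(\eta+7\varepsilon)^2T$. By Chebyshev's inequality, $|\hat\mu_p-\mu_p|\le\zeta$ except with probability $0.01$. Averaging over the pivot and applying Markov's inequality gives

$$\sum_{k\in A}\mathrm{Var}(Y_k-Y_p)=O(\varepsilon^2T)$$

except with another $0.01$. Accurate pilots then give $\sum_{k\in A}a_k=O(\varepsilon^2T)$.

In both situations, $|\mathbb EX_k-\mu_k|\le\zeta$ for all $k\in A$, and

$$\sum_{k\in A}\omega_k=O\Big(T\,\frac{\min\{M,x^2\}}{K^2}+T\,\frac{\min\{M,x\}}{K}\Big)=O(K^2LT). \tag{C.6}$$

The last step uses $K^2=R$. The pivot mean, when used, costs $O(K^2LT)$, and the pilots cost $O(\ell|A|/\varepsilon)=O(\ell T)$. By Eq. (C.2), Algorithm 2 costs $O((K^2L+\ell)T)$.

*The search returns a suitable candidate.* Equation (C.5) and $v_j\le u$ give $F_j\le2$. Apply Lemma 7 to the group containing $j$ and then to the group winners. Except with probability $0.02$, the returned candidate $i$ has $F_i\le8$. Therefore

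$$\mu_i\ge\tau-8\zeta=U-\varepsilon+2\zeta,\qquad v_i\le7u\le14\zeta^2T .$$

The call $\mathrm{Est}(Y_i,\zeta)$ costs $O(\ell T)$ and certifies $i$. For large $b$, Step 3 fits within $B_T$ and Step 4 reports.

The exceptional probabilities total at most $0.05+0.01+0.01+0.01+0.02=0.1$.

### C.4 Expected cost

Every phase, including a possible report, costs $O((K^2L+\ell)T)$. Since $V_{\rm sh}\ge1/\eta$, the first phase with $T\ge2V_{\rm sh}$ has $T\le4V_{\rm sh}$. Moreover, $V_{\rm sh}\le V\le M/\varepsilon^2+1/\eta^2$, so this phase has $\ell=O(L+\Lambda)$.

Earlier phases contribute a geometric sum. The $t$-th later phase is reached with probability at most $10^{-t}$, and its cost bound is larger by a factor $O((t+1)2^t)$. Summing proves almost-sure completion and Eq. (5). □
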